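# On the Limit Law of the Condition Number of Polynomially Overdetermined Linear Conic Systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $A$ be an $n\times m$ matrix with independent standard Gaussian entries, and let $\mathcal C(A)$ be the condition number of the system $Ax\le0,\ x\ne0$. We determine the fluctuations of $\ln\mathcal C(A)$ when $m\to\infty$ and $m^{1+\varepsilon}\le n\le m^{1/\varepsilon}$. After centering and an explicit scaling they are those of $\mathsf G+\sigma\mathsf N$, where $\mathsf G$ is Gumbel, $\mathsf N$ is an independent standard normal variable, and $\sigma$ is explicit and equal to $m^{3/2}/n$ up to logarithms. When $\sigma\to\infty$ the fluctuation is determined, to leading order, by the length of the sum of the normalized rows. The centering is explicit only to first order. The same family of laws governs the number of random caps of polynomially small measure needed to cover a high-dimensional sphere.

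*Mathematics Subject Classification (2020):* 60D05, 60F05, 65F35, 90C05

## 1 Introduction

### 1.1 Condition of random linear systems

The mean of a condition number tells us how hard a typical input is. Its distribution tells us how much inputs differ from each other. For linear equations the distribution is known. Call a matrix *Gaussian* if its entries are independent $N(0,1)$ variables.

**Theorem 1 ([Edelman 1988])** *If $A$ is an $n\times n$ Gaussian matrix and $x>0$, then $\mathbf P(\|A\|\|A^{-1}\|\le nx)\to e^{-2/x-2/x^2}$ as $n\to\infty$.*

We look for a counterpart for linear inequalities with many more constraints than variables.

### 1.2 Condition of linear conic systems

Let $A$ be an $n\times m$ Gaussian matrix. Its normalized rows $a_1,\dots,a_n$ are independent, with the uniform law $\mu$ on $S=S^{m-1}$. Write $d$ for angular distance. The condition number of $Ax\le0,\ x\neq0$ defined in [Cheung and Cucker 2001] is
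$$\mathcal C(A)=\frac1{|\cos\theta(A)|},\qquad \theta(A)=\max_{x\in S}\min_{i\le n}d(x,a_i).$$

Extend the rows to an infinite i.i.d. sequence. For $0<\theta<\pi/2$ let $v=v(\theta)$ be the measure of a cap of radius $\theta$. The *cover time* $T=T(\theta)$ is the first $t$ for which the open caps of radius $\theta$ around $a_1,\dots,a_t$ cover $S$. Then
$$\theta(A)<\theta\iff T(\theta)\le n.\tag{1}$$
Cucker and Wschebor [2003] pointed out this link with the covering problem, and noted that the latter was unsolved.

### 1.3 Averages and coverings

**Theorem 2** *Let $A$ be an $n\times m$ Gaussian matrix.*

(i) ([Cucker and Wschebor 2003]) *If $n$ is sufficiently larger than $m$, then $\mathbf E\ln\mathcal C(A)\le\max\{\ln m,\ln\ln n\}+O(1)$.*

(ii) ([Bürgisser, Cucker, and Lotz 2010]) *If $n>m\ge2$, then $\mathbf E\ln\mathcal C(A)\le2\ln m+3.31$.*

The second paper also gives the exact law of $\mathcal C(A)$ on feasible systems, and a tail bound on infeasible ones. When $n/m\to\infty$ the system is infeasible with probability tending to one. For that case there is a limit law in fixed dimension.

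**Theorem 3 ([Janson 1986])** *For fixed $m$ and $v\to0$, the variable $vT-\ln\frac1v-(m-1)\ln\ln\frac1v$ converges in law to a translate of the standard Gumbel distribution.*

In growing dimension, the location of $\theta(A)$ has been studied through facet heights of random polytopes [Bonnet and O'Reilly 2019] and, for $n$ proportional to $m$, through the negative perceptron [Montanari, Zhong, and Zhou 2021]. See [Bukh et al. 2025] for Euclidean coverings. Hoehner and Thäle [2026] prove a central limit theorem for the volume of a partial covering when $m$ is at most logarithmic in $n$. These results do not give the fluctuations of $\theta(A)$.

### 1.4 Main result in this paper

Let $\mathsf G$ be the centered Gumbel variable, $\mathbf P(\mathsf G\le x)=\exp(-e^{-x-\gamma_E})$, where $\gamma_E$ is Euler's constant. Let $\mathsf N$ be an independent $N(0,1)$ variable. Put
$$\chi_n=\frac{\sqrt{2m}}n\sum_{i<l\le n}\langle a_i,a_l\rangle .$$

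**Main Theorem** *Fix $0<\varepsilon<1/2$. Let $m\to\infty$ with $m^{1+\varepsilon}\le n\le m^{1/\varepsilon}$, and let $A$ be an $n\times m$ Gaussian matrix. Put $\alpha=n/m$,*
$$s_{n,m}=m\ln\alpha\,\ln\ln\alpha,\qquad \sigma_{n,m}=\frac{m^{3/2}\ln\alpha\,(\ln\ln\alpha)^2}{2\sqrt2\,n},$$
*and $c_{n,m}=-\ln\cos\theta_*$, where $\mathbf ET(\theta_*)=n$. Then $c_{n,m}=\frac12\ln\frac m{2\ln\alpha}+o(1)$, and:*

(i) $\displaystyle\sup_x\big|\mathbf P\big(s_{n,m}(\ln\mathcal C(A)-c_{n,m})\le x\big)-\mathbf P(\mathsf G+\sigma_{n,m}\mathsf N\le x)\big|\to0.$

(ii) *If $\sigma_{n,m}\to\infty$, then $\frac{s_{n,m}}{\sigma_{n,m}}(\ln\mathcal C(A)-c_{n,m})-\chi_n\to0$ in probability.*

We deduce this from the corresponding statement on coverings.

**Theorem 4** *Fix $0<\varepsilon<1/2$. Let $m\to\infty$ with $m^{-1/\varepsilon}\le v\le m^{-\varepsilon}$, and put $\sigma=\sqrt{m/2}\;v\ln\frac1v\,\ln\ln\frac1v$. Then $v\,\mathbf ET\sim\frac m2\ln\ln\frac1v$ and*
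$$\sup_x\big|\mathbf P\big(v(T-\mathbf ET)\le x\big)-\mathbf P(\mathsf G+\sigma\mathsf N\le x)\big|\to0 .$$
*If $\sigma\to\infty$ and $n\sim\mathbf ET$, then $v(T-\mathbf ET)/\sigma-\chi_n\to0$ in probability.*

*Remark 1* Within the stated range the limit law is Gaussian, a Gumbel–Gaussian convolution, or Gumbel, according as $n/(m^{3/2}\ln m\,(\ln\ln m)^2)$ tends to zero, to a positive constant, or to infinity.

The two terms have different origins. Shortly before time $T$ the uncovered set consists of small clusters which disappear almost independently, and this produces $\mathsf G$. The logarithm of their number moves with $\|\sum a_i\|^2$, and this produces $\sigma\mathsf N$.

The difficulty is that moment computations locate $vT$ only up to an error far larger than its fluctuations. We therefore expand $T$ as a martingale and identify the increments through orthogonal invariance (Lemma 3), without ever evaluating the mean precisely.

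Several tools are borrowed. Counting vertices of the uncovered set goes back to [Gilbert 1965]. Lemma 8 adapts the treatment of the perceptron in [Talagrand 2011], and Lemma 9 uses the splitting argument of [van den Berg and Kesten 1985]. Relating fluctuations to overlaps of coupled copies is the theme of [Chatterjee 2014].

Section 2 describes the uncovered set. Section 3 proves both theorems from that description, and Section 4 draws some consequences. The three propositions of Section 2 are proved in Section 5.

## 2 Main properties of the uncovered set

We work under the hypotheses of Theorem 4, along an arbitrary sequence of parameters, so all estimates are uniform. Put
$$\tau=\cos\theta,\quad\kappa=\tau\sqrt m,\quad\lambda=m\ln\kappa,\quad\operatorname{cap}(x)=\{a\in S:\langle a,x\rangle>\tau\},$$
and let $n$ be any integer with $nv\sim\lambda$. If $\varphi$ is the normal density and $v'=dv/d\theta$, then
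$$v\sim\frac{\varphi(\kappa)}\kappa,\qquad v'\sim\sqrt m\,\kappa v,\qquad\kappa^2\sim2\ln\frac1v\asymp\ln m,\qquad\sigma\sim\frac{nv^2\kappa^2}{\sqrt{2m}} .$$
We also fix
$$R=\kappa^{-1/2},\quad k=\lceil\ln m\rceil,\quad L=\ln^5m,\quad\ell=\lceil L/v\rceil,\quad q=6m^{-\varepsilon/50}.$$

A quantity is *negligible* if it is $O(m^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Note that $e^{-c\kappa^3}$ is negligible, while $e^{-c\kappa}$ is merely smaller than every power of $1/\ln m$. The letters $c,C$ denote positive constants. Gaussian concentration, Sudakov's minoration and singular value bounds are used as in [Vershynin 2018].

**Lemma 1** (i) $\mu(\operatorname{cap}(x)\setminus\operatorname{cap}(y))\le Cv\kappa\,d(x,y)$.

(ii) *The set $\operatorname{cap}(x)\cap\operatorname{cap}(y)$ lies in a cap whose measure and perimeter are at most $e^{-\kappa^2d(x,y)^2/16}$ times those of $\operatorname{cap}(x)$.*

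(iii) *Let $y_1,\dots,y_r\in S$ have pairwise inner products at most $\rho$ in absolute value, and let $h>0$. The set where all $\langle a,y_i\rangle\ge h$ lies in a cap of measure at most $\exp\big(-\frac{rmh^2}{2(1+(r-1)\rho)}\big)$. If $r=3$, $\rho\le q$ and $h=\tau$, this set has measure $O(v^3)$.*

*Proof.* (i) When the center moves at unit speed, measure leaves the cap at rate $O(v'/\sqrt m)$.

(ii) Put $d=d(x,y)$. The intersection lies in the cap around the midpoint whose radius satisfies $\sin^2\theta'/\sin^2\theta=1-\cot^2\theta\tan^2(d/2)$. Now use that $v(\theta)/\sin^{m-1}\theta$ increases and that $v'(\theta)$ is proportional to $\sin^{m-2}\theta$.

(iii) Apply $\mu\{\langle a,x\rangle\ge h\}\le e^{-mh^2/2}$ in the direction of $\sum y_i$. For the last claim, the joint density of the $\sqrt m\langle a,y_i\rangle$ is $1+o(1)$ times the standard Gaussian density on $[-\ln m,\ln m]^3$, and the remaining mass is negligible. □

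Let $\mathcal F_t=\sigma(a_1,\dots,a_t)$, and let $U_t$ be the compact set left uncovered by the first $t$ caps. Let $N_t$ be the largest size of an $R$-separated subset of $U_t$. For compact $U\subset S$ put
$$K(U)=\bigcap_{x\in U}\operatorname{cap}(x)\quad(U\ne\emptyset),\qquad K(\emptyset)=\emptyset,\qquad K_t=K(U_t).$$
Thus $T=t+1$ exactly when $a_{t+1}\in K_t$.

**Proposition 1** *Fix a sufficiently small $\eta>0$. Put $n_0=\lfloor(1-\eta^5)n\rfloor$ and $n_\pm=\lfloor(1\pm\eta^7)n\rfloor$. The following hold w.o.p.*

(a) $N_{n_-}>k$ *and* $T\le n_+$.

(b) *The set $U_{n_0}$ splits into* clusters *of diameter at most $\eta^2/\kappa$, at mutual distances greater than $R$. Each cluster has an $\mathcal F_{n_0}$-measurable* center *$z$ within $\eta^7/\kappa$ of it.*

(c) *Call a cluster* alive *at time $t$ if it meets $U_t$. If $n_-\le t\le n_+$ and a cluster with center $z$ is alive at time $t$, then $\operatorname{cap}(z)$ contains at most $2\eta v(t-n_0)$ of the rows $a_i$ with $n_0<i\le t$.*

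So for $t\ge n_0$, $N_t$ counts the clusters alive. We also call their traces on $U_t$ the clusters of $U_t$. Since $\mathbf P(T>rn_+)\le\mathbf P(T>n_+)^r$ and $\eta$ is arbitrary, $\mathbf ET\sim n$. For the same reason, events of negligible probability contribute negligibly to the moments of $T$.

For a set $I$ of indices larger than $n_0$, call a cluster *$I$-crowded* if $\operatorname{cap}(z)$ contains more than $3\eta v|I|$ of the rows $a_i$, $i\in I$.

**Lemma 2** *Let $n_-\le t\le n_+$ and $I\subset(n_0,t]$. There is $c=c(\eta)>0$ such that:*

(i) *Condition on $\mathcal F_{n_0}$ and on the unordered set $\{a_i:n_0<i\le t\}$, and suppose that (b) holds and that (c) holds at time $t$. Then each cluster alive at time $t$ is $I$-crowded with probability at most $e^{-cv|I|}$.*

(ii) *A cluster chosen independently of $(a_i)_{i\in I}$ fails to be $I$-crowded with probability at most $e^{-cv|I|}$.*

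*Proof.* In (i) the count is hypergeometric with mean at most $2\eta v|I|$. In (ii) it is binomial with mean $v|I|$. Chernoff's bound applies to both [Hoeffding 1963]. □

Let $M_r=v\,\#\{t:1\le N_t\le r\}$.

**Proposition 2** *We have $\mathbf EM_2^3=O(1)$, and $M_k\le L/2$ w.o.p. Moreover*
$$\mathbf E\sum_t\mathbb I_{\{N_t=1\}}\big(v-\mu(K_t)\big)\to0 .\tag{2}$$

Let $t^\circ$ be the first time with $N_t\le k$. Given $j\le2n$, put $t_*=\max\{t^\circ,j+\ell\}$ and $U^*=U_{t_*}$. A *replica* is a sequence with the same first $j$ rows and fresh independent later rows. Its objects carry a prime.

**Proposition 3** *W.o.p., $|\langle x,x'\rangle|\le q$ in each of the following cases:*

(i) *$x$ and $x'$ lie in different clusters of $U_{t^\circ-1}$;*

(ii) *$x\in U^*$ and $x'\in(U^*)'$.*

In particular, w.o.p. every $U_t$ with $t<t^\circ$ contains $k$ almost orthogonal points. If two caps cover them, one cap covers half of them. Lemma 1(iii) then shows that, w.o.p.,
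$$\text{for }t<t^\circ,\text{ two fresh random caps cover }U_t\text{ with negligible probability.}\tag{3}$$

## 3 Proof of the Main Theorem

### 3.1 A martingale for the cover time

Up to a negligible error in $L^2$, $T=\sum_{t=0}^{2n}\mathbb I_{\{U_t\ne\emptyset\}}$. For $t\ge j$, the law of $U_{t+1}$ given $\mathcal F_j$ and $a_{j+1}=a$ is the law of $U_t\setminus\operatorname{cap}(a)$ given $\mathcal F_j$. Hence, for this truncated $T$,
$$\mathbf E[vT|\mathcal F_{j+1}]-\mathbf E[vT|\mathcal F_j]=\int f_j\,d\mu-f_j(a_{j+1}),\qquad f_j=\mathbf E\Big[v\sum_{t=j}^{2n-1}\mathbb I_{K_t}\,\Big|\,\mathcal F_j\Big].\tag{4}$$
We separate the terms which lie at least $\ell$ steps ahead:
$$\psi_j=v\sum_{t=j+\ell}^{2n-1}\mathbb I_{K_t},\qquad g_j=\mathbf E[\psi_j|\mathcal F_j].$$
We have $0\le f_j-g_j\le v\ell$ and $\int(f_j-g_j)\,d\mu\le v\mathbf P(j<T\le j+\ell\,|\,\mathcal F_j)$. Therefore, for any $j_0\le2n$,
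$$\sum_{j<j_0}\mathbf E\|f_j-g_j\|_2^2\le(v\ell)^2\,\mathbf P(T\le j_0+\ell).\tag{5}$$

Extend functions on $S$ to $\mathbb R^m$ by homogeneity of degree zero, so that $K(U)$ becomes a convex cone. Let $\gamma$ be the standard Gaussian measure. The Hermite expansion of $g_j$ reads
$$g_j(\xi)=\int g_j\,d\gamma+\langle\xi,\beta_j\rangle+g_j^\perp(\xi),$$
where $g_j^\perp$ collects the degrees $\ge2$. Put $S_j=a_1+\dots+a_j$. The next two estimates are the core of the proof.

**Proposition 4** *For $j<2n$, $\ \mathbf E\|g_j^\perp\|_2^2\le m^{o(1)}\big(\sqrt q\,v^3+v^2/m\big)$.*

**Proposition 5** *For $j<2n$, $\ \mathbf E\|\beta_j\|^2\le C\sigma^2/n$. For $j\le n_--\ell$,*
$$\mathbf E\|\beta_j+v^2\kappa\tau S_j\|^2=o(\sigma^2/n).$$

Both are trivial for $j=0$, so we assume $j\ge1$.

### 3.2 An inequality for equivariant vectors

Let $\xi,\zeta$ be independent standard Gaussian vectors, independent of the rows. A bar denotes conditional expectation given $\xi,\zeta,\mathcal F_j$.

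Put $D=\lfloor m/\ln^2m\rfloor$. By the singular value bounds and a union bound, the following holds with probability at least $1-e^{-cm}$:
$$\begin{gathered}\text{the Gram matrix of }\xi/\sqrt m,\ \zeta/\sqrt m\text{ and any }D\text{ of the first }2n\text{ rows}\\ \text{has its spectrum in }[1/4,4].\end{gathered}\tag{6}$$

**Lemma 3** *Let $X=X(\xi,\zeta,a_1,a_2,\dots)\in\mathbb R^m$ be symmetric in $a_1,\dots,a_{j+\ell}$ and equivariant under the simultaneous action of $O(m)$. Assume $\mathbf E\|X\|^4\le m^C$. Let $X^-$ be square integrable and not depend on $a_1$, and put $F=\overline{X-X^-}$. Then, up to a negligible term,*
$$\mathbf E\|\overline X\|^2\le\frac4m\mathbf E\big(\langle\xi,\overline X\rangle^2+\langle\zeta,\overline X\rangle^2\big)+8j\,\mathbf E\Big(\langle a_1,F\rangle^2+\frac{\|F\|^2}m\Big).$$

*Proof.* For $I\subset\{1,\dots,j+\ell\}$ consider the Hoeffding component
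$$X_I=\sum_{J\subset I}(-1)^{|I\setminus J|}\,\mathbf E[X\,|\,\xi,\zeta,(a_i)_{i\in J}].$$
These components are orthogonal, and $\overline X$ is the sum of those with $I\subset\{1,\dots,j\}$. By symmetry, the terms of this sum with $|I|>D$ have total squared norm at most $(j/(j+\ell))^D\,\mathbf E\|X\|^2$, which is negligible.

Each $X_I$ is equivariant, so it is fixed by every orthogonal map that fixes its arguments. It therefore lies in the span of $\xi$, $\zeta$ and $(a_i)_{i\in I}$. On the event (6) this gives, for $|I|\le D$,
$$\|X_I\|^2\le\frac4m\big(\langle\xi,X_I\rangle^2+\langle\zeta,X_I\rangle^2\big)+4\sum_{i\in I}\langle a_i,X_I\rangle^2 .$$
The complement of (6) contributes at most $(Cn)^Dm^Ce^{-cm/2}$ to $\sum_{|I|\le D}\mathbf E\|X_I\|^2$. This is negligible.

Sum over $I$. Given $\xi,\zeta,a_i$, the $X_I$ with $i\in I$ are still orthogonal. So the last term sums to at most $4j\,\mathbf E\langle a_1,\overline X-\mathbf E_1\overline X\rangle^2$, where $\mathbf E_1$ integrates out $a_1$. Finally, $\overline X-\mathbf E_1\overline X=F-\mathbf E_1F$ and $\mathbf E\langle a_1,\mathbf E_1F\rangle^2\le\mathbf E\|F\|^2/m$. □

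### 3.3 Removing one row

Let $U_t^-$ be the set left uncovered by $a_2,\dots,a_t$, and let $\psi^-$ be $\psi_j$ with $U_t^-$ in place of $U_t$. Section 2 applies to the shortened sequence. In §§3.3–3.5 the symbols $N_t,M_r,t_*,U^*$ refer to it, with the time labels kept.

Choose a set $Y$ with one point in each cluster of $U^*$, and define the *shell*
$$\Sigma=\{a\in S:\langle a,y\rangle\ge(1-R)\tau\text{ for some }y\in Y\}.$$
It does not depend on $a_1$, and $\mu(\Sigma)\le m^{o(1)}v$.

**Lemma 4** (i) *W.o.p., for every $x\in U^*$, the part of $\{a:\langle a,x\rangle\ge(1-R/2)\tau\}$ outside $\Sigma$ has negligible measure.*

(ii) *For $t\ge j+\ell$, multiplying $\mathbb I_{K(U_t)}-\mathbb I_{K(U_t^-)}$ by $\mathbb I_{\{t\ge t_*,\,a_1\in\Sigma\}}$ changes it negligibly in $L^2(\mathbf P\otimes\mu)$.*

(iii) *W.o.p., $\mathbf P(a_1\in\Sigma\,|\,\mathcal F_j)\le m^{o(1)}v$ and $\mathbf P(a_1,\xi\in\Sigma\,|\,\xi,\mathcal F_j)\le m^{o(1)}v^2$.*

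*Proof.* (i) Take $y\in Y$ within $1/\kappa$ of $x$. On the part in question $\langle a,x-y\rangle\ge R\tau/2$, so its measure is at most $e^{-\kappa^3/8}$.

(ii) For $t<t_*$ use (3). For $t\ge t_*$ with $U_t^-\neq\emptyset$, fix $a\in S$. Choose $x\in U_t^-$, outside $\operatorname{cap}(a)$ if possible. The two indicators agree at $a$ unless $a_1\in\operatorname{cap}(x)$. Now apply (i).

(iii) Fix $r$, and let $\Sigma_1,\dots,\Sigma_r$ be the shells of $r$ replicas. The $r$th moments of the two conditional probabilities are $\mathbf E\mu(\bigcap\Sigma_i)$ and $\mathbf E\mu(\bigcap\Sigma_i)^2$. By Proposition 3(ii) and Lemma 1(iii), $\mu(\bigcap\Sigma_i)\le m^{o(1)}v^r$ w.o.p. Use Markov's inequality with $r$ arbitrarily large. □

For nonempty compact $U$ and $e\in\mathbb R^m$ put
$$\|e\|_U=\max_{x\in U}|\langle e,x\rangle|+\tau\|e\| .$$
Let $w=\sum_{y\in Y}y$. W.o.p. $\|w\|\le k$ and $\langle w,x\rangle-\tau\|w\|\ge1/2$ on $U^*$. So, for nonempty $U\subset U^*$ and $\|e\|_U\le1/2$, the vectors $w\pm e$ belong to the closure of the convex cone $K(U)$. Consequently
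$$\mathbb I_{K(U)}\text{ is nondecreasing in the directions }w\pm e\quad\text{if }\|e\|_U\le\tfrac12.\tag{7}$$

### 3.4 Proof of Proposition 4

Let $P_s$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L=\Delta-\xi\cdot\nabla$. For the facts used about it see [Bakry, Gentil, and Ledoux 2014].

The Hermite components of degree above $d$ of the indicator of a convex set have total squared norm at most $Cm^{1/4}d^{-1/2}$ [Ball 1993; Klivans, O'Donnell, and Servedio 2008]. So the degrees above $n^{40}$ contribute at most $n^{-10}$ to $\|g_j^\perp\|_2^2$.

The operator $\nabla^2P_s$ multiplies the squared norm of a component of degree $d$ by $d(d-1)e^{-2ds}$. With $s_1=n^{-40}/2$ and $s_0=\kappa^{-4}$ it follows that
$$\|g_j^\perp\|_2^2\le n^{-10}+Cs_0^{-2}\int_{s_1}^{s_0}s\,\|\nabla^2P_sg_j\|_2^2\,ds .$$
Hence it suffices to prove, for $s_1\le s\le s_0$,
$$\mathbf E\|\nabla^2P_sg_j\|_2^2\le m^{o(1)}s^{-2}\big(\sqrt q\,v^3+v^2/m\big).\tag{8}$$

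**Step 1: Hessians of single cones.** If $f$ is homogeneous of degree zero, scaling in the heat equation gives
$$\Delta P_sf=e^{-2s}\mathcal LP_sf,\qquad\xi\cdot\nabla P_sf=-(1-e^{-2s})\mathcal LP_sf.\tag{9}$$

Let $K=K(U)\ne\emptyset$, $\phi=P_s\mathbb I_K$ and $H(U)=\nabla^2\phi$. We set $H(U)=0$ if $K(U)$ is empty. Write $|H|=(H^2)^{1/2}$. By Prékopa's theorem $\phi$ is log-concave, so
$$\operatorname{tr}|H(U)|\le2\|\nabla\phi\|^2/\phi-\Delta\phi .$$
By (9), $\int\Delta\phi\,d\gamma=0$. The Fisher information decreases along the semigroup and its time integral is the entropy. Thus
$$\int\operatorname{tr}|H(U)|\,d\gamma\le\frac2s\,\mu(K)\ln\frac1{\mu(K)}.\tag{10}$$

Now let $U\subset U^*$. By (7), $|\partial_eP_{s/2}\mathbb I_K|\le2\|e\|_U\,\partial_wP_{s/2}\mathbb I_K$. Using $\|\nabla P_sf\|\le s^{-1/2}\|f\|_\infty$ twice, we get
$$\|H(U)e\|\le Cks^{-1}\|e\|_{U^*}\quad\text{at every }\xi .$$

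Let $H=H(U)$ and $H'=H(U')$ with $U'\subset(U^*)'$. The last bound and Proposition 3(ii) give $\|H'x\|\le Cks^{-1}q$ for $x\in U^*$. Hence $\|H'e\|_{U^*}\le Cks^{-1}q\|e\|$, and $\|HH'\|\le Ck^2s^{-2}q$.

For symmetric matrices $\||H|^{1/2}|H'|^{1/2}\|^2\le\|HH'\|$. Therefore, for every $e$,
$$|\langle He,H'e\rangle|\le\frac{Ck\sqrt q}s\,\big(e^{\mathrm T}|H|e+e^{\mathrm T}|H'|e\big).\tag{11}$$

Finally, for $U\subset U^*$ the matrix $H(U)$ has negligible $L^2(\gamma)$ norm outside $\Sigma$. Indeed, its entries are at most $Cs^{-1}\sqrt\phi$. Also $K\subset\operatorname{cap}(x)$ for some $x\in U^*$. As $s\le\kappa^{-4}$, the noise in $P_s$ changes $\langle\xi,x\rangle/\|\xi\|$ by more than $R\tau/2$ with negligible probability. So $\int_{\Sigma^c}\phi\,d\gamma$ is negligible by Lemma 4(i).

**Step 2: the first term of Lemma 3.** Apply the lemma to $X=\nabla^2P_s\psi_j(\xi)\zeta$ and $X^-=\nabla^2P_s\psi^-(\xi)\zeta$. Then $\mathbf E\|\overline X\|^2$ is the left side of (8). Moreover
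$$\mathbf E\langle\zeta,\overline X\rangle^2=\mathbf E\|\Delta P_sg_j\|_2^2+2\mathbf E\|\overline X\|^2,$$
$$\mathbf E\langle\xi,\overline X\rangle^2=\mathbf E\|\nabla(\xi\cdot\nabla P_sg_j)-\nabla P_sg_j\|_2^2 .$$
The term $2\mathbf E\|\overline X\|^2$ is absorbed on the left. By (9) and the Hermite expansion, the other terms are at most $Cs^{-2}\mathbf E\|g_j\|_2^2$. By (3), Propositions 2 and 3 and Lemma 1(iii),
$$\mathbf E\|g_j\|_2^2=\mathbf E\int\psi_j\psi_j'\,d\mu\le m^{o(1)}v^2 .$$
This accounts for the term $v^2/m$ in (8).

**Step 3: the second term.** By Lemma 4(ii) and Step 1, we may replace $\nabla^2P_s(\psi_j-\psi^-)$ by
$$\mathbb I_{\{a_1,\xi\in\Sigma\}}\;v\sum_{t\ge t_*}\big(H(U_t)-H(U_t^-)\big).$$
W.o.p. this sum has at most $\ell$ nonzero terms.

Write the squares of the conditional expectations as products over two replicas. Apply (11) with $e=a_1$, and with $e$ running over an orthonormal basis. The two terms on the right of (11) contribute equally. In the first we integrate out the primed replica, using Lemma 4(iii), and then integrate over $\xi$. Up to negligible terms, this gives
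$$\mathbf E\Big(\langle a_1,F\rangle^2+\frac{\|F\|^2}m\Big)\le\frac{m^{o(1)}\sqrt q\,v^2}s\;\mathbf E\,\mathbb I_{\{a_1\in\Sigma\}}\Big(a_1^{\mathrm T}(B+B^-)a_1+\frac{\operatorname{tr}(B+B^-)}m\Big).\tag{12}$$
Here $B=v\sum_{t=j+\ell}^{2n-1}\int|H(U_t)|\,d\gamma$, and $B^-$ is defined with $U_t^-$.

By (10), (3) and Proposition 2, both traces are at most $m^{o(1)}v/s$ w.o.p. Since $B^-$ is independent of $a_1$, w.o.p. $a_1^{\mathrm T}B^-a_1\le m^{o(1)-1}\operatorname{tr}B^-$.

The matrix $B$ depends on $a_1$, but it is symmetric in $a_1,\dots,a_j$. Let $I$ be the set of $i\le j$ such that $a_i$ lies in the shell built without $a_i$. Then $\mathbf E|I|\le m^{1+o(1)}$. Splitting $I$ into blocks of size $D$ and using (6), we get, up to a negligible term,
$$j\,\mathbf E\,\mathbb I_{\{a_1\in\Sigma\}}a_1^{\mathrm T}Ba_1=\mathbf E\sum_{i\in I}a_i^{\mathrm T}Ba_i\le4\,\mathbf E\Big(1+\frac{|I|}D\Big)\operatorname{tr}B\le m^{o(1)}\frac vs .$$
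As $j\mu(\Sigma)\le m^{1+o(1)}$, we conclude that $j$ times (12) is at most $m^{o(1)}\sqrt q\,v^3/s^2$. This proves (8). □

### 3.5 Proof of Proposition 5

No factor $m^{o(1)}$ may be lost in the main terms here. Put $b(U)=\int_{K(U)}\xi\,d\gamma$. We use three elementary facts:

- $\|\int_E\xi\,d\gamma\|\le\gamma(E)\sqrt{2\ln(1/\gamma(E))}$ for every Borel set $E$;
- $b(\{y\})=(1+o(1))v\kappa\,y$;
- for $y\in S$ and $e\in\mathbb R^m$,

$$\int_{\operatorname{cap}(y)}|\langle a,e\rangle-\tau\langle y,e\rangle|\,d\mu(a)\le\frac{Cv\|e\|}{\sqrt m}=o(v\tau)\|e\|.\tag{13}$$

**Lemma 5** *Let $U\ne\emptyset$ be compact, of diameter at most $1/\kappa$. There is a measure $\nu$ of mass $2$ on $U$ such that, with $\omega_U=\int\mathbb I_{\operatorname{cap}(x)}\,d\nu(x)$,*
$$|\langle e,b(U)\rangle|\le Cv\kappa\|e\|_U,\qquad|\langle e,b(U\setminus\operatorname{cap}(a))-b(U)\rangle|\le Cv\kappa\|e\|_U\,(\omega_U(a)+\delta_m)$$
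*for all $e$ and $a$, where $\delta_m$ is negligible.*

*Proof.* Fix $y\in U$. The cone $K(U)$ is an epigraph $\{\xi+ry:\xi\perp y,\ r>h(\xi)\}$ with $h$ Lipschitz and $h(\xi)\ge\tau\|\xi\|$. Gaussian integration by parts gives
$$b(U)=\int_{y^\perp}\varphi(h)\,(y-\nabla h)\,d\gamma .$$
Outside a negligible set of $\xi$ we have $\varphi(h)\le Cv\kappa$. The inner normal $y-\nabla h$ has nonnegative product with every vector of the closed cone, and this cone contains $y\pm e$ when $\|e\|_U\le1/2$. So $|\langle e,y-\nabla h\rangle|\le2\|e\|_U$, and the first bound follows.

Choose measurably a point $x(\xi)\in U$ whose constraint is active at $\xi+h(\xi)y$. Let $\nu$ be the unit mass at $y$ plus the law of $x(\xi)$. If $a\in\operatorname{cap}(y)$, apply the first bound twice. Otherwise $U\setminus\operatorname{cap}(a)$ contains $y$, and its function $h$ agrees with that of $U$ at every $\xi$ for which $a\notin\operatorname{cap}(x(\xi))$. The gradients agree almost everywhere on that set, which gives the second bound. □

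Put $d_t=b(U_t)-b(U_t^-)$. By Lemma 4(ii) we may assume that $d_t=0$ unless $t\ge t_*$ and $a_1\in\Sigma$.

We may also assume that $\|a_1\|_{U_t^-}\le C\tau$ whenever $d_t\ne0$, at a total cost $O(n^{-10})$ in $L^2$. To see this, let $W=\int\max_{x\in U_t^-}\langle\xi,x\rangle\,d\gamma$ and let $C_1$ be a large constant.

- If $W\le C_1\kappa$, Gaussian concentration gives $\|a_1\|_{U_t^-}\le4C_1\tau$ except with probability $n^{-30}$.
- If $W>C_1\kappa$, let $x$ minimize $\langle\xi+\zeta,\cdot\rangle$ on $U_t^-$. Since $\xi-\zeta$ is independent of $x$, both $\langle\xi,x\rangle$ and $\langle\zeta,x\rangle$ are negative except with probability $Ce^{-cW^2}\le n^{-30}$. So two random caps cover $U_t^-$ with at most this probability, and $d_t$ may be dropped.

Define
$$\Psi_t=\frac{\langle a_1,d_t\rangle}{v\kappa\tau},\qquad\Phi_t=\frac{\|d_t\|}{v\kappa},\qquad\Psi=v\sum_t\Psi_t,\qquad\Phi=v\sum_t\Phi_t .$$

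**Step 1: domination.** Let $\omega_t$ be the sum of $\omega_U(a_1)$ over the clusters $U$ of $U_t^-$ if $N_t\le2$, and let $\omega_t=0$ otherwise.

If $U\subset U^*$ meets two clusters, then $\mu(K(U))\le m^{o(1)}v^2$, and (7) gives
$$|\langle e,b(U)\rangle|\le2\|e\|_U\langle w,b(U)\rangle\le m^{o(1)}v^2\|e\|_U .$$
If $U_t^-$ has several clusters and $U_t$ has only one, then $\operatorname{cap}(a_1)$ covers all the others. Together with Lemma 5 this yields, for $t\ge t_*$ and up to negligible terms,
$$|\Psi_t|+\Phi_t+\mathbb I_{K(U_t^-)}(a_1)\le C\omega_t+\varrho_t,$$
where
$$\varrho_t=\mathbb I_{\{a_1\in\Sigma\}}\big(m^{o(1)}v+C\,\mathbb I_{\{\operatorname{cap}(a_1)\text{ covers two clusters of }U_t^-\}}\big)\,\mathbb I_{\{N_t\ge1\}} .$$

Let $\omega=v\sum_{t\ge t_*}\omega_t$ and $\varrho=v\sum_{t\ge t_*}\varrho_t$. W.o.p. $\varrho\le m^{o(1)}\mathbb I_{\{a_1\in\Sigma\}}$, and $\mathbf E\varrho\le m^{o(1)}v^2$. So Lemma 4(iii) gives $\mathbf E\overline\varrho^{\,2}=o(v^2)$.

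As a function of $a_1$, $\omega$ is a mixture of caps centered in $U^*$, of total mass at most $4M_2$. Three replicas, Proposition 3(ii) and Lemma 1(iii) give
$$\mathbf E\overline\omega^{\,3}\le Cv^3(\mathbf EM_2^3+1)\le Cv^3 .\tag{14}$$
Hence $\mathbf E(\overline\Psi^2+\overline\Phi^2)\le Cv^2$.

Apply Lemma 3 to $X=\int\xi\,\psi_j\,d\gamma$ and $X^-=\int\xi\,\psi^-\,d\gamma$. Here $\overline X=\beta_j$ does not depend on $\xi,\zeta$, so the first term is absorbed. We obtain
$$\mathbf E\|\beta_j\|^2\le Cnv^4\kappa^2\tau^2\le C\sigma^2/n,$$
which is the first assertion.

**Step 2: the leading term.** We claim that
$$\mathbf E|\Psi+\psi^-(a_1)|=o(v).\tag{15}$$
We integrate over $a_1$, one time $t\ge t_*$ after another. The terms bounded by $\varrho_t$ contribute $o(v)$ in total, so only two cases remain.

*Case $N_t=1$.* Let $U=U_t^-$ and $y\in U$, and write $\mu(K(U))=(1-\epsilon_t)v$. Since $\omega_U=2$ on $K(U)$, its integral outside $K(U)$ is $2\epsilon_tv$. On $K(U)$ we have $d_t=-b(U)$, and $\|b(U)-b(\{y\})\|\le C\sqrt{\epsilon_t}\,v\kappa$. With (13) this gives
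$$\int|\Psi_t+\mathbb I_{K(U)}|\,d\mu\le v\big(C\sqrt{\epsilon_t}+o(1)\big).$$
By (2) and Cauchy–Schwarz, $\mathbf E\,v\sum_{t:N_t=1}\sqrt{\epsilon_t}\to0$.

*Case $N_t=2$.* Let $V_1,V_2$ be the clusters, let $y\in V_1$, and suppose that $\operatorname{cap}(a_1)$ covers $V_1$. Then $a_1\in\operatorname{cap}(y)$, and by Lemma 5
$$\langle a_1,b(U_t)\rangle=\langle a_1,b(V_2)\rangle+O(v\kappa\tau)(\omega_{V_2}(a_1)+\delta_m).$$
We have $\int_{\operatorname{cap}(y)}\omega_{V_2}\,d\mu=o(v)$ and $|\langle y,b(V_2)\rangle|\le Cqv\kappa$. By (13), this case contributes $o(v)$ to $\int|\Psi_t|\,d\mu$.

Since $\mathbf EM_2=O(1)$, (15) follows.

The conditional expectation of $\min\{|\Psi+\psi^-(a_1)|,C\omega\}$ is $o(v)$ in $L^1$ by (15), and $O(v)$ in $L^3$ by (14). It is therefore $o(v)$ in $L^2$. Adding $\overline\varrho$, we get
$$\mathbf E\big(\overline\Psi+\overline{\psi^-(a_1)}\big)^2=o(v^2).$$

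Now let $j\le n_--\ell$. Up to a negligible error, $\overline{\psi^-(a_1)}$ is the function $g_{j-1}$ of the shortened sequence, evaluated at $a_1$. Its mean over $a_1$ is $v$ up to a negligible error, by Proposition 1(a). Its expected variance is $o(v^2)$, by Proposition 4 and Step 1. Therefore $\mathbf E(\overline\Psi+v)^2=o(v^2)$.

Apply Lemma 3 once more, now to $X+v^2\kappa\tau S_{j+\ell}$. Up to errors already shown to be smaller, it gives
$$\mathbf E\|\beta_j+v^2\kappa\tau S_j\|^2\le Cn(v\kappa)^2\Big(\tau^2\,\mathbf E(\overline\Psi+v)^2+\frac{Cv^2}m\Big).$$
This is $o(\sigma^2/n)$, because $1/m=\tau^2/\kappa^2$. □

### 3.6 The last clusters

Put $\ell'=\lceil L^5/v\rceil$ and $j_*=\lfloor\mathbf ET\rfloor-2\ell'$.

**Proposition 6** *Suppose $\operatorname{Var}(vT)=O(L^4)$. Then the conditional law of $vT-\mathbf E[vT|\mathcal F_{j_*}]$ given $\mathcal F_{j_*}$ converges weakly, in probability, to the law of $\mathsf G$.*

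*Proof.* Write $\mathbf P_*,\mathbf E_*$ for conditioning on $\mathcal F_{j_*}$, and let $J=[j_*+\ell',j_*+3\ell']\subset[n_-,n_+]$. By Chebyshev's inequality $\mathbf P(T\notin J)\to0$, and projecting $T$ onto $J$ changes $vT$ by $o(1)$ in $L^1$.

For $t\in J$ let $\pi_z$ be the $\mathbf P_*$-probability that the cluster with center $z$ is alive at time $t$. Put $Z_t=\sum_z\pi_z=\mathbf E_*N_t$.

Consider nonempty compact subsets $V_1,\dots,V_r$ of distinct clusters. The probability that none of them is covered is $1-\sum\mu(K(V_i))+O_r(ve^{-\kappa/16})$, whether they face one common random cap or $r$ independent caps. Replace the rows after $j_*$ by independent copies, one row at a time. We find that $r$ given clusters are all alive at time $t$ with probability
$$(1+O_r(\epsilon_m))\,\pi_{z_1}\cdots\pi_{z_r},\qquad\epsilon_m=L^5e^{-\kappa/16}.\tag{16}$$
In particular $\mathbf E_*N_t^2\le Z_t+(1+C\epsilon_m)Z_t^2$, and
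$$\mathbf P_*(T>t)\le Z_t,\qquad\mathbf P_*(T\le t)\le1/Z_t+C\epsilon_m.\tag{17}$$

Let $B_t$ count the clusters alive at time $t$ which are $(j_*,t]$-crowded. By Lemma 2(i), $\mathbf E(B_t/\max\{N_t,1\})$ is negligible. By Markov and Cauchy–Schwarz, w.o.p. $\mathbf E_*B_t\le n^{-3}(1+Z_t)$ for all $t\in J$. This has two consequences.

First, Lemma 2(ii) gives $\max_z\pi_z\le e^{-cL^5}+\mathbf E_*B_t$. By (16), the factorial moments of $N_t$ are $Z_t^r+o(1)$ as long as $Z_t$ stays bounded. Together with (17),
$$\sup_{t\in J}|\mathbf P_*(T\le t)-e^{-Z_t}|\to0.\tag{18}$$

Second, the rows in $(j_*,t+1]$ are exchangeable under $\mathbf P_*$. So the expected number of clusters alive at time $t+1$ with $a_{t+1}\in\operatorname{cap}(z)$ is at most $3\eta vZ_{t+1}+\mathbf E_*B_{t+1}$. Hence
$$(1-v)Z_t\le Z_{t+1}\le(1-v)Z_t+3\eta vZ_{t+1}+n^{-3}(1+Z_{t+1}).$$
As long as $Z_t\ge1/m$, it therefore decays exponentially in $vt$ at a rate between $1-4\eta$ and $1+o(1)$. Here $\eta$ is arbitrary.

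Let $t_0$ be the first $t\in J$ with $Z_t\le1$. By (18), in probability $Z_t$ tends to infinity at the left end of $J$ and to zero at the right end. We conclude that $\mathbf P_*(v(T-t_0)\le x)\to\exp(-e^{-x})$ in probability.

By (17) and the decay of $Z_t$, both conditional tails of $v(T-t_0)$ are at most $Ce^{-|x|/2}+C\epsilon_m$ inside $J$. Since $L^5\epsilon_m\to0$, the conditional mean tends to $\gamma_E$ in probability. □

### 3.7 Putting the pieces together

*Proof of Theorem 4.* We already know that $v\mathbf ET\sim\lambda\sim\frac m2\ln\ln\frac1v$.

Average the Hermite expansion of $g_j$ over the radius. On the sphere, $g_j-\int g_j\,d\mu$ equals $\mathbf E\|\xi\|\,\langle\cdot,\beta_j\rangle$ plus a function of norm at most $\|g_j^\perp\|_2$. By Proposition 4,
$$\sum_{j<2n}\mathbf E\|g_j^\perp\|_2^2\le m^{o(1)}(\sqrt q\,mv^2+v)=o(1+\sigma^2).$$

By Proposition 5, the linear parts of the increments (4) with $j\le n_--\ell$ equal $v^2\kappa^2\langle a_{j+1},S_j\rangle$, up to errors of total variance $o(\sigma^2)$. Those with $n_--\ell<j\le n_+$ have total variance at most $C\eta^7\sigma^2$, and the later ones are negligible.

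Martingale increments are orthogonal and $\eta$ is arbitrary. With (5) we obtain, whenever $(1-o(1))n\le j_0\le2n$,
$$\big\|\mathbf E[vT|\mathcal F_{j_0}]-v\mathbf ET-\sigma\chi_n\big\|_2\le o(1+\sigma)+2L\,\mathbf P(T\le j_0+\ell)^{1/2}.\tag{19}$$
Also $\mathbf E\chi_n^2\le1$, and $\chi_n$ converges in law to $\mathsf N$ as $\min\{m,n\}\to\infty$ [Paindaveine and Verdebout 2016].

Take $j_0=2n$. If $\sigma\ge L^2$, then (19) proves the theorem.

If $\sigma\le L^2$, it gives $\operatorname{Var}(vT)=O(L^4)$. Then $\mathbf P(T\le j_*+\ell)=O(L^{-6})$, and (19) with $j_0=j_*$ gives
$$\mathbf E[vT|\mathcal F_{j_*}]-v\mathbf ET=\sigma\chi_n+o(1+\sigma)\quad\text{in }L^2 .$$
By Proposition 6, the rest of $v(T-\mathbf ET)$ is asymptotically an independent copy of $\mathsf G$. The convergence is uniform in $x$ because the densities of $(\mathsf G+\sigma\mathsf N)/(1+\sigma)$ are uniformly bounded. □

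To pass to $\mathcal C(A)$ we need to know how $\mathbf ET$ depends on the radius.

**Lemma 6** *In the range of Theorem 4, $\mathbf ET(\theta)$ is absolutely continuous and, uniformly almost everywhere,*
$$\frac d{d\theta}\ln\mathbf ET=-(1+o(1))\frac{v'}v .$$

*Proof.* Let $\theta_t$ be the value of $\theta(A)$ for the first $t$ rows. If $\theta_t<\pi/2$, then $\cos\theta_t$ is the distance from the origin to the boundary of their convex hull. Almost surely the nearest facet is unique and is a simplex. Let $x$ be its unit normal, and write $x\cos\theta_t=\sum p_ia_i$ in barycentric coordinates.

Then $d\cos\theta_t=\sum p_i\langle x,da_i\rangle$. So the spherical gradient of $\theta_t$ in $a_i$ has norm $p_i$, and these norms add up to one. By symmetry and the coarea formula in $a_t$, the density of $\theta_t$ at $\theta<\pi/2$ is $t\,\mathbf E\operatorname{Per}K_{t-1}$. Here perimeter is normalized so that a cap has perimeter $v'$. Summing over $t$,
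$$-\frac d{d\theta}\mathbf ET=\mathbf E\sum_t(t+1)\operatorname{Per}K_t .$$

The spherical isoperimetric inequality gives $\operatorname{Per}K_t\ge(v'/v)\mu(K_t)$, and $\mathbf E\sum(t+1)\mu(K_t)=\mathbf ET$. This proves one inequality.

For the other, the perimeter of a convex subset of a cap is at most that of the cap. So $\operatorname{Per}K_t\le v'$ always, and $\operatorname{Per}K_t\le v'e^{-\kappa/16}$ if $N_t\ge2$. For $t<t^\circ$ it is negligible w.o.p., by Proposition 3(i) and Lemma 1(iii). The sum is thus at most $n_+(v'/v)(\mathbf EM_1+o(1))$. Finally, $\mathbf EM_1\le1+o(1)$ by (2), and $\eta$ is arbitrary. □

*Proof of the Main Theorem.* Apply Theorem 4 and Lemma 6 with $\varepsilon/2$. They show that $\theta_*$ exists and that $w_*=nv(\theta_*)\sim\lambda$. At $\theta_*$ we then have $\kappa^2\sim2\ln\alpha$ and $\lambda\sim\frac m2\ln\ln\alpha$. This gives the formula for $c_{n,m}$, as well as $\sigma\sim\sigma_{n,m}$ and $\lambda\kappa^2\sim s_{n,m}$.

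Fix $y\in\mathbb R$ and define $\theta$ by $nv(\theta)=w_*+y(1+\sigma)$. As $\sigma=o(\lambda)$, Lemma 6 gives $v(\theta)\mathbf ET(\theta)=w_*+o(1+\sigma)$. By (1),
$$\{nv(\theta(A))-w_*<y(1+\sigma)\}=\{v(T-\mathbf ET)\le(y+o(1))(1+\sigma)\}.$$
So both conclusions of Theorem 4 carry over to $nv(\theta(A))-w_*$. On the range concerned, the derivative of $nv(\theta)$ with respect to $-\ln\cos\theta$ is $nv'\cot\theta\sim\lambda\kappa^2$. Parts (i) and (ii) follow. □

## 4 Some consequences

### 4.1 Predicting the condition number

Condition numbers are usually hard to evaluate on a given input. In the Gaussian regime, the leading random part of $\ln\mathcal C(A)$ can be computed with $O(nm)$ operations. Part (ii) of the Main Theorem gives the following.

**Corollary 1** *Let $A$ be Gaussian, with $m\to\infty$ and $m^{1+\varepsilon}\le n\le m^{3/2}$. Then*
$$\ln\mathcal C(A)=c_{n,m}+\frac{m\ln\ln\alpha}{4n^2}\Big(\|a_1+\dots+a_n\|^2-n+o_{\mathbf P}(n/\sqrt m)\Big).$$
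*In particular, of two independent such matrices, the one whose normalized rows have the longer sum is the worse conditioned, with probability tending to one.* □

### 4.2 Random polytopes

For an infeasible system, $1/\mathcal C(A)$ is the distance from the origin to the nearest facet of $\operatorname{conv}\{a_1,\dots,a_n\}$. For $m^{1+\varepsilon}\le n\le m^{1/\varepsilon}$, the Main Theorem thus gives the limit law of the smallest facet height in the model of [Bonnet and O'Reilly 2019].

We have not evaluated $c_{n,m}$ to the precision of the fluctuations. The proof also uses $v\le m^{-\varepsilon}$, so it says nothing about $n=m^{1+o(1)}$.

## 5 Proof of Propositions 1, 2 and 3

### 5.1 Proof of Proposition 1

**Lemma 7** *Fix $0<u<1$ and points $z_1,z_2,z\in S$, and let $t\le2n$. With $C$ absolute:*

(i) *The probability that $U_t$ comes within $u/\kappa$ of both $z_1$ and $z_2$ is at most*
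$$\exp\big(-t\mu(\operatorname{cap}(z_1)\cup\operatorname{cap}(z_2))+Cutv+o(\lambda)\big).$$

(ii) *If $Q$ of the first $t$ rows lie in $\operatorname{cap}(z)$, then*
$$\mathbf E\,e^Q\,\mathbb I_{\{d(z,U_t)\le u/\kappa\}}\le\exp(-tv+Cutv+o(\lambda)).$$

*Proof.* Suppose $d(z,U_t)\le u/\kappa$. Keep only the rows in $\operatorname{cap}(z)$, and let $y$ be a point nearest to $z$ among those they leave uncovered. Then $d(y,z)\le u/\kappa$, and no row lies in $\operatorname{cap}(z)\cap\operatorname{cap}(y)$.

Almost surely at most $m-1$ kept rows satisfy $\langle a_i,y\rangle=\tau$. The point $y$ is a local maximizer of $\langle z,\cdot\rangle$ on the subsphere defined by these equations. So these rows almost surely determine $y$ up to two choices.

For (i), take a union bound over the $i\le2m$ rows which determine $y_1$ and $y_2$. By Lemma 1(i), every other row avoids a set of measure at least $\mu(\operatorname{cap}(z_1)\cup\operatorname{cap}(z_2))-Cuv$. The union bound costs a factor
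$$4\sum_{i\le2m}\binom ti(Cv)^i\le(C\lambda/m)^{2m}=e^{o(\lambda)} .$$
Part (ii) is proved in the same way. Each remaining row now contributes a factor $1-v+e\,\mu(\operatorname{cap}(z)\setminus\operatorname{cap}(y))$. □

Let $\operatorname{pk}_\delta(U)$ be the largest size of a $\delta$-separated subset of $U$, and put $\Xi_t^\delta=\ln(1+\operatorname{pk}_\delta(U_t))$.

**Lemma 8** *Let $0<\delta<1$, $t\le2n$ and $0<y\le\lambda$. Then $0\le\mathbf E\Xi_t^\delta-\mathbf E\Xi_{t+1}^\delta\le Cv\kappa^2/\delta^2$ and*
$$\mathbf P(|\Xi_t^\delta-\mathbf E\Xi_t^\delta|\ge y)\le2\exp\Big(-\frac{c\,y^2\delta^4}{\lambda\kappa^4}\Big).$$

*Proof.* Fix a compact set $U$ and a largest $\delta$-separated subset $V$ of it. Let $J$ be the decrease of $\ln(1+\operatorname{pk}_\delta(U))$ when a random cap is removed. Each point of $V$ is covered with probability $v$, so $\mathbf E(1-e^{-J})\le v$.

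If $J>h\ge4$, then $|V|\ge e^h-1$ and at most a fraction $2e^{-h}$ of $V$ survives. A random subset of $V$ of size $\lfloor e^h/4\rfloor$ is then entirely covered with probability at least $1/2$. By Sudakov's minoration and Gaussian concentration, a fixed $\delta$-separated set of this size lies in a random hemisphere with probability at most $e^{-c\delta^2h}$. So $\mathbf P(J>h)\le2e^{-c\delta^2h}$.

With $\Lambda=C\kappa^2/\delta^2$, these two estimates give $\mathbf EJ\le C\Lambda v$ and $\mathbf EJ^2e^{J/\Lambda}\le C\Lambda^2v$.

Let $J_i$ be the decrease caused by row $i$ when it is added last among the first $t$ rows. The martingale increments of $\Xi_t^\delta$ are $\mathbf E[J_i|\mathcal F_{i-1}]-\mathbf E[J_i|\mathcal F_i]$. By Jensen's inequality, their conditional moment generating functions are at most $\exp(Cs^2\Lambda^2v)$ for $|s|\le1/\Lambda$. Chernoff's bound completes the proof. □

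We now prove the proposition. A maximal $u/\kappa$-separated subset of $S$, called a net below, has at most $e^{\lambda+o(\lambda)}$ points. For $r\ge u$, at most $(Cr/u)^m$ of them lie within $r/\kappa$ of a given point.

*The bound $T\le n_+$.* Take $u=\eta^8$, and sum Lemma 7(i) with $z_1=z_2$ over the net. This gives $\mathbf P(U_{n_+}\ne\emptyset)\le e^{-c\eta^7\lambda}$.

*Part (b).* From now on $u=\eta^7$. Take a replica sharing $j\le t$ rows, and net points $z,z'$ at distance $r/\kappa$. Apply Lemma 7(i) separately to the shared rows and to the two groups of unshared rows. The probability that $U_t$ comes within $u/\kappa$ of $z$, and $U_t'$ within $u/\kappa$ of $z'$, is at most
$$\exp\big(-2tv+jve^{-r^2/16}+C\eta^7\lambda\big).\tag{20}$$
There are at most $e^{\lambda+o(\lambda)}$ net pairs with $r\le8$, and at most $e^{3\lambda/2+o(\lambda)}$ with $r\le2\sqrt\kappa$.

Take $j=t=n_0$. Then (20) is at most $e^{-(1+c\eta^4)\lambda}$ for $r\ge\eta^2/2$, and at most $e^{-1.9\lambda}$ for $r\ge8$. So w.o.p. no two points of $U_{n_0}$ are at a distance in $[\eta^2/\kappa,R]$. This proves (b), with net points as centers.

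Take instead $j\le n_0$ and $t=n_-$. Then (20) is at most $e^{-(1+c\eta^5)\lambda}$ for every $r$, and at most $e^{-1.9\lambda}$ for $r\ge8$. We record for later use that
$$d(U_{n_-},U'_{n_-})>R\quad\text{w.o.p., if }j\le n_0.\tag{21}$$

*Part (c).* Consider the net points $z$ within $\eta^7/\kappa$ of $U_{n_0}$ and within $2\eta^2/\kappa$ of the set left uncovered by the rows in $(n_0,t]$. They include the centers of all clusters alive at time $t$. Let $Q_z$ count the rows in $(n_0,t]$ which lie in $\operatorname{cap}(z)$.

By Lemma 7, the expected sum of $e^{Q_z}$ over these $z$ is at most $\exp(\lambda-tv+C\eta^7\lambda)\le e^{C'\eta^7\lambda}$. So w.o.p. every such $Q_z$ is at most $\eta^6\lambda\le2\eta v(t-n_0)$. A union bound over $t$ gives (c).

*The bound $N_{n_-}>k$.* For $t=n_-$ we have $\mathbf E\mu(U_t)=(1-v)^t$ and, by Lemma 1(ii),
$$\frac{\mathbf E\mu(U_t)^2}{(\mathbf E\mu(U_t))^2}\le\iint\exp\big((1+3v)\,tv\,e^{-\kappa^2d(x,y)^2/16}\big)\,d\mu\,d\mu .$$
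The regions $d\le8/\kappa$ and $8/\kappa<d\le R$ have measures at most $e^{-\lambda+o(\lambda)}$ and $e^{-\lambda/2+o(\lambda)}$, so they contribute $o(1)$. The rest contributes at most $\exp(2\lambda e^{-\kappa/16})$.

By the Paley–Zygmund inequality, $\mu(U_t)\ge\frac12(1-v)^t$ with probability at least $\frac18\exp(-2\lambda e^{-\kappa/16})$. On this event $\operatorname{pk}_{1/\kappa}(U_t)\ge\kappa^{m-1}\mu(U_t)\ge e^{3m}$.

That probability exceeds the bound of Lemma 8 for $\delta=1/\kappa$ and $y=m$. Hence $\mathbf E\Xi_t^{1/\kappa}\ge2m$, and $\Xi_t^{1/\kappa}\ge m$ w.o.p. By (b), $\operatorname{pk}_{1/\kappa}(U_t)=N_t$. □

### 5.2 Proof of Proposition 2

Let $r\le k$, and let $s=vi$ with $i$ a positive integer. The quantity $(M_r-s)_+/v$ counts the times $t$ with $N_t\ge1$ and $N_{t-i}\le r$. W.o.p. all of them satisfy $n_-\le t-i<t\le n_+$.

Put $I=(t-i,t]$. At such a time, either a cluster alive at $t$ is $I$-crowded, or a cluster alive at $t-i$ is not. By Lemma 2 the probability of this is, up to a negligible term, at most
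$$re^{-cs}\big(\mathbf P(1\le N_t\le r)+\mathbf P(1\le N_{t-i}\le r)\big).$$
Summing over $t$ we obtain, again up to a negligible term,
$$\mathbf E(M_r-s)_+\le2re^{-cs}\,\mathbf EM_r .$$
Choosing $s$ of order $\ln(2r)$ gives $\mathbf EM_r\le C\ln(2r)$. Substituting this back gives an exponential tail for $M_r$, and the first two assertions follow.

For (2), suppose that $N_t=1$ and let $z$ be the center of the cluster. Then $v-\mu(K_t)\le\mu(\operatorname{cap}(z)\setminus K_t)$. The right side is the conditional probability that $a_{t+1}\in\operatorname{cap}(z)$ and the cluster stays alive. By Proposition 1(c) and exchangeability of the rows in $(n_0,t+1]$,
$$\mathbf E\,\mathbb I_{\{N_t=1\}}(v-\mu(K_t))\le2\eta v\,\mathbf P(N_{t+1}=1)$$
up to a negligible term. The sum in (2) is therefore at most $2\eta\,\mathbf EM_1+o(1)$, for every small $\eta$. □

### 5.3 Proof of Proposition 3

**Lemma 9** *Let $\Gamma\subset S\times S$ be compact, with $\mu(\operatorname{cap}(x)\cap\operatorname{cap}(x'))\le p$ on $\Gamma$. Let $U_t'$ come from a replica sharing any number of rows, and let $U_t''$ be an independent copy of $U_t$. Then*
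$$\mathbf P\big(\Gamma\cap(U_t\times U_t')\ne\emptyset\big)\le e^{Ct(p+v^2)}\,\mathbf P\big(\Gamma\cap(U_t\times U_t'')\ne\emptyset\big).$$

*Proof.* Replace the shared rows by independent pairs, one at a time. Condition on all the other rows, and let $\Gamma_0$ be the part of $\Gamma$ that they leave. We may assume it is nonempty. Let $K^1,K^2$ be the sets $K(\cdot)$ of its two projections.

A shared row leaves a point of $\Gamma_0$ with probability at most $1-\mu(K^1)-\mu(K^2)+p$.

Now take independent rows $a,a'$, and fix $(x,x')\in\Gamma_0$. Suppose that they remove all of $\Gamma_0$ although $a\notin K^1$ and $a'\notin K^2$. Then $a\in\operatorname{cap}(x)$ or $a'\in\operatorname{cap}(x')$. In the first case, choose $(y,y')\in\Gamma_0$, depending only on $a$, with $a\notin\operatorname{cap}(y)$. We must have $a'\in\operatorname{cap}(y')$, so this case has probability at most $v^2$. The second case is symmetric.

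Hence independent rows leave a point with probability at least $1-\mu(K^1)-\mu(K^2)-2v^2$. Each replacement thus costs a factor $1+C(p+v^2)$. □

Let $\delta_0=q/6$, and let $t_1\le n_+$ be the first time with $\mathbf E\Xi_t^{\delta_0}\le m\delta_0^2$. By Lemma 8, $\mathbf E\Xi_{t_1+\ell}^{\delta_0}\ge m\delta_0^2/2$, and therefore $T>t_1+\ell$ w.o.p. Since $v(T-t^\circ)=M_k\le L/2$, we get $t^\circ>t_1$ w.o.p.

Let $\delta$ be $\delta_0$ or $1/\kappa$. In both cases $\mathbf E\Xi_{t_1}^\delta\le m\delta^2$. By Lemma 8, $U_{t_1}$ has a $\delta$-net with at most $e^{2m\delta^2}$ points, except with probability $2\exp(-m\delta^8/\kappa^5)$.

Apply an independent random rotation to $U''_{t_1}$, and take a union bound over pairs of net points. Each pair has inner product at least $4\delta$ in absolute value with probability at most $2e^{-8m\delta^2}$. This gives
$$\mathbf P\big(|\langle x,x''\rangle|\ge6\delta\text{ for some }x\in U_{t_1},\ x''\in U''_{t_1}\big)\le6\exp(-m\delta^8/\kappa^5).\tag{22}$$

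We now use Lemma 9 twice.

- Let $\Gamma$ consist of the pairs with $d(x,x')\ge R$ and $|\langle x,x'\rangle|\ge1/2$. By Lemma 1(ii) the factor in Lemma 9 is at most $\exp(C\lambda e^{-\kappa/16})$. Its product with (22) for $\delta=1/\kappa$ is negligible.
- Let $\Gamma$ consist of the pairs with $q\le|\langle x,x'\rangle|\le1/2$. By Lemma 1(iii) we can take $p=v^{4/3-o(1)}$, so the factor is at most $\exp(m^{1-\varepsilon/3+o(1)})$. Its product with (22) for $\delta=\delta_0$ is negligible, because $8/50<1/3$.

Thus, w.o.p., any $x\in U_{t_1}$ and $x'\in U'_{t_1}$ at distance at least $R$ satisfy $|\langle x,x'\rangle|\le q$. When all rows are shared, this is part (i).

For (ii) it remains to show that $d(U^*,(U^*)')>R$ w.o.p. If $j\le n_0$, this is (21). If $j+\ell>n_+$, both sets are empty w.o.p.

In the remaining case the two sequences have the same clusters. Put $I=(j,j+\ell]$. By Lemma 2(i) and a union bound over the possible values of $t_*'$, w.o.p. no cluster meeting $(U^*)'$ is $I$-crowded in the primed sequence. The at most $k$ clusters meeting $U^*$ are chosen independently of the primed rows in $I$. By Lemma 2(ii), w.o.p. all of them are $I$-crowded in the primed sequence. So no cluster meets both sets. □
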